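# Classifying Optimal Active Sets with Polylogarithmically Many Tests in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear and quadratic programs used in real-time operation are solved many times with changing parameters, and often a small collection of $K$ active sets covers almost all instances. Such a collection can be learned from samples, but picking the right member quickly is difficult when the parameter has high dimension. Trying the candidates takes time proportional to $K$, and the known point location structures with logarithmic query time have storage or query bounds exponential in the dimension.

We prove that for Gaussian parameters neither cost is necessary. Given any $K$ polyhedra with disjoint interiors and $m$ inequalities each, we learn a decision tree of depth $\operatorname{polylog}(Km/\eta)$ that finds the polyhedron containing the parameter, except on a set of probability $\eta$. Each node costs as much as checking one candidate, and every answer is verified. The number of nodes is quasi-polynomial, and neither it nor the depth depends on the dimension or on any condition number. Consequently, a parametric program with Gaussian parameters has few relevant active sets if and only if it has a shallow classifier. We also show that the depth bound fails without an assumption on the distribution.

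## 1 Introduction

Grid operators and model predictive controllers solve one optimization model again and again, each time with new values of loads, prices or states. Misra, Roald and Ng (2018) proposed to speed this up by learning which active sets tend to be optimal. They gave a sampling algorithm that discovers a collection of active sets of high total probability, and found that the collection is small on most power system benchmarks. They called such systems *low-complexity*.

Two steps are needed to turn this observation into a real-time method:

1. Discover the relevant active sets offline.
2. Given a new parameter, select the optimal one among them online.

Their work addresses the first step. For the second they use the *ensemble policy* of Ng et al. (2018), which tries all $K$ candidates, and they leave the design of a classifier open. Neural networks (Deka and Misra 2019) and classification trees (Bertsimas and Stellato 2021) have since been used with empirical success. Those results do not show that a fast classifier must exist.

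A closely related problem is point location in explicit model predictive control (Bemporad et al. 2002). Each active set is optimal on a polyhedron with $m$ inequalities in the parameter space $\mathbb R^k$, and one must find the polyhedron containing a query. The search trees of Tøndel et al. (2003) have no logarithmic depth guarantee. The logarithmic bound of Jones et al. (2006) carries a factor exponential in $k$. Point location in the arrangement of all facets takes time $\operatorname{poly}(k)\log(Km)$, but uses storage $(Km)^{O(k)}$ (Meiser 1993, Ezra et al. 2020). Distribution-sensitive structures such as those of Bose et al. (2010) are analyzed in fixed dimension. More recently, Guyard et al. (2026) studied trees of polynomial depth for integer programs, and Khanna et al. (2026) learned partition trees for nearest neighbor search that compete with a good tree when one exists.

To our knowledge, no earlier result combines a polylogarithmic dependence of the query time on $K$ with costs that are subexponential in $k$. This is the relevant regime for power systems, where every load is a parameter. Misra et al. argued that using the parameter distribution should remove the restriction to low dimension. We prove that it does so for the selection step. Our contributions are as follows.

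(i) We give an algorithm, *GrowClassifier*, that learns from Gaussian samples a tree of depth $\operatorname{polylog}(Km/\eta)$ and quasi-polynomial size. The tree matches the ensemble policy except with probability $\eta$ (Theorem 3).

(ii) We characterize low-complexity systems. Up to polynomial relations and factors of $\log m$, the depth needed to classify is the logarithm of the number of relevant active sets (Theorem 4).

(iii) We show that some assumption on the distribution is necessary. For general distributions the depth can be polynomial in $Km$, however much storage is allowed (Theorem 5).

The proof rests on two geometric results. Theorem 1 shows that Gaussian mass keeps a polylogarithmic relative margin from the facets of a polyhedron, even a thin and unlikely one. Theorem 2 shows that, of any two regions, one provides a short sequence of tests that carries information about the other.

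The overall plan follows Yannakakis (1991) and Ehrenfeucht and Haussler (1989), who exploit the fact that two incompatible Boolean certificates conflict on a single variable. Disjoint polyhedra need not conflict on any single inequality, and Theorem 2 replaces that fact.

The results are asymptotic. Our proof gives the exponent 90 in the depth bound, the storage is not polynomial, and we report no experiments. We count real arithmetic operations and treat a symmetric eigendecomposition as a polynomial-time step.

Section 2 sets up the problem. Section 3 states the algorithm and the theorems, and Section 4 proves them. Section 5 discusses optimal power flow, and Section 6 concludes.

## 2 Active Set Classification for Optimization

Consider the parametric program

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^\top Hx+(q+E\omega)^\top x\quad\text{s.t.}\quad Ax\le b+B\omega, \tag{1}
$$

with $H\succeq0$, $m\ge2$ inequalities, and parameter $\omega\in\mathbb R^k$. Equality constraints may be added.

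### 2.1 From active sets to regions

If an active set $\mathcal A$ has a nonsingular KKT matrix, its primal and dual solutions are affine in $\omega$. Let $s_j(\omega)$ be the multiplier of constraint $j$ if $j\in\mathcal A$, and its slack otherwise. The solution of $\mathcal A$ is optimal on the region

$$
\mathcal C=\{\omega: s_j(\omega)\ge0\ \ \forall j\in[m]\}. \tag{2}
$$

We make the usual nondegeneracy assumption: for almost every $\omega$ at which (1) has a solution, the optimal active set has a nonsingular KKT matrix and complementarity is strict.

The regions of these active sets have disjoint interiors. Indeed, all $s_j$ are positive in the interior of a region, and every primal optimum is complementary to every dual optimum. At a common interior point, each of the two active sets would therefore contain the other.

From now on we use only this geometry. We are given *regions* $\mathcal C_1,\dots,\mathcal C_K$ of the form (2), with nonempty and pairwise disjoint interiors. Each has its own affine functions $s_j$, none identically zero.

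### 2.2 From the ensemble policy to a classifier

**Definition 1.** A *test* evaluates at most $m+1$ affine functions of $\omega$ and returns the least index attaining their maximum. A *test tree* performs a test at each internal node, and each leaf outputs a region or "fail". The tree is *safe* if any region it outputs contains $\omega$. Its *missed set* consists of the points of $\bigcup_a\mathcal C_a$ at which it does not output a region containing them.

A test costs $O(mk)$ operations. Checking one candidate is the test with functions $0,-s_1,\dots,-s_m$, so the ensemble policy is a safe tree of depth $K$. The set of parameters reaching any node of a test tree is convex.

Below, $C$ and $c$ are positive universal constants whose values may change from line to line. We write $\nu_D$ for a measure $\nu$ conditioned on a set $D$, $\tau(\nu)$ for the law of a function $\tau$ under $\nu$, and KL for relative entropy.

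## 3 Algorithm to learn the classifier

Let $\gamma$ be any nondegenerate Gaussian measure on $\mathbb R^k$, let $0<\eta\le1/2$, and put

$$L=\log(Km/\eta).$$

We first replace the regions by pieces on which every $s_j$ has a bounded ratio.

**Definition 2.** A measurable subset $D$ of the interior of a region is a *$\Lambda$-core* if $s_j(y)\le\Lambda s_j(y')$ for all $y,y'\in D$ and all $j\in[m]$.

**Theorem 1.** *There are at most $N_0=\lceil\exp(CL^2)\rceil$ sets, each a $\Lambda_0$-core with $\Lambda_0=CL^6$, that cover $\bigcup_a\mathcal C_a$ except for a set of $\gamma$-measure at most $\eta$.*

Next we attach a short sequence of tests to each core. Fix a log-concave probability density $\nu$ on $\mathbb R^k$, a number $\Lambda\ge1$, and a mass threshold $0<\theta<1/e$. With a sufficiently large universal constant $C_0$, set

$$
R=C_0\sqrt{\log 2k}\,\log(1/\theta)\ge2,\qquad G=3\Lambda,\qquad \beta=\frac1{32G^2},\qquad \varepsilon=\frac1{128G},
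$$

$$
T=\lceil400R^2/\beta\rceil,\qquad M=10^3G^2R^2,\qquad h=\frac1{100M}.
$$

Let $D$ be a $\Lambda$-core. Scale the functions of its region so that $1\le s_j\le\Lambda$ on $D$. Let $\mu_D$ and $\Sigma_D$ be the mean and covariance of $\nu_D$.

**Definition 3.** A *probe* for $D$ is specified by linear coordinates on $\mathbb R^k$, a point $o$, a matrix $\hat\Sigma\succ0$, and vectors $b_0,\dots,b_{T-1}$. Let $U$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue at most $1/16$, and let $P$ be the orthogonal projection onto $U$. Let $S$ equal $\hat\Sigma^{1/2}$ on $U$ and the identity on $U^\perp$. Put $a_0=0$ and $a_j=-S\nabla s_j$. On input $\omega$, the probe does the following.

1. For $t=0,\dots,T-1$, set
$$y_t=S\Big(\omega-\beta\sum_{r<t}a_{J_r}\Big)+b_t.$$
Let $J_t\in\{0,\dots,m\}$ be the outcome of the test $0,\,1-s_1(y_t),\dots,1-s_m(y_t)$.
2. Apply the same test to $\bar y=\frac1T\sum_ty_t$, and call its maximum value $V$.
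3. By binary search, locate $V$ and each coordinate of $P(\omega-o)$, in an orthonormal basis of $U$, in a grid. The grid has mesh $h$ on $[-2M/h,2M/h]$ and two unbounded end intervals.

The *outcome* $\tau_D(\omega)$ is the list of all test results. The probe is *accurate* if, in its coordinates,

$$
\begin{gathered}
\tfrac12I\preceq\operatorname{Cov}\nu\preceq2I,\qquad |o-\mathbb E_\nu\omega|\le1,\qquad \tfrac12\Sigma_D\preceq\hat\Sigma\preceq2\Sigma_D,\\
|S^{-1}(\mathbb E_\nu y_t-\mu_D)|\le\varepsilon\quad\text{for all }t.
\end{gathered}\tag{3}
$$

Given the earlier results, every function tested is affine in $\omega$, so a probe is a sequence of tests in the sense of Definition 1. Step 1 is a version of the relaxation method of Motzkin and Schoenberg (1954). It pushes a modified parameter into the region of $D$, while the offsets $b_t$ hold the average modified parameter at the centroid of $D$.

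**Theorem 2.** *Let $D,D'$ be $\Lambda$-cores of two different regions, with $\nu(D),\nu(D')\ge\theta$. Take accurate probes for both in the same coordinates. Then each probe has $\dim U\le8R^2$ and uses $O(R^2(\Lambda^2+\log R))$ tests. Moreover,*

$$
\max\Big\{\mathrm{KL}\big(\tau_D(\nu_{D'})\,\|\,\tau_D(\nu)\big),\ \mathrm{KL}\big(\tau_{D'}(\nu_{D})\,\|\,\tau_{D'}(\nu)\big)\Big\}\ge h^2 .
$$

### 3.1 Algorithm for growing the tree

The algorithm repeatedly guesses a core that is consistent with the tests made so far, and then probes it. By Theorem 2, even a wrong guess is informative on average.

> **Algorithm GrowClassifier**
>
> **Data:** the regions, $\eta$, and independent samples from $\gamma$.
>
> 1. Project $\omega$ onto the span of all facet normals, so that $k\le Km$. Put $\eta'=\eta/5$ and take $N_0,\Lambda_0$ from Theorem 1 with $\eta'$ in place of $\eta$. Set $N=\lceil N_0/\eta'\rceil$, $\Lambda=\Lambda_0^2$ and $\theta=\eta'/(2N)$.
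> 2. Draw $\omega_1,\dots,\omega_N$. If $\omega_i$ is interior to a region, let $B_i=\{\omega:\Lambda_0^{-1}\le s_j(\omega)/s_j(\omega_i)\le\Lambda_0\ \forall j\}$, using the functions of that region. Otherwise let $B_i=\emptyset$. Put $D_i=B_i\setminus\bigcup_{r<i}B_r$.
> 3. Put $n_0=\lceil16(1+h^{-2}\log(N/\eta'))\rceil$. Starting from the root, perform $2n_0\lceil\log_2(1/\eta')\rceil$ rounds. In each round, extend every open node $v$ as follows. Here $\nu$ is $\gamma$ conditioned on reaching $v$.
>    - Draw two fresh batches and keep the samples that reach $v$.
>    - Take the first sample of the first batch that lies in $\bigcup_i D_i$, and let $D$ be the set $D_i$ containing it.
>    - Estimate a probe for $D$ from the second batch and attach it at $v$.
>    - After the probe, test membership in the region of $D$. On success output that region. All other outcomes are open nodes.
> 4. Label the remaining open nodes "fail".

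The sets $D_i$ are disjoint $\Lambda$-cores, with scaled functions $\Lambda_0s_j/s_j(\omega_i)$. The estimates are sample means and covariances, specified in Section 4.3. A node is left unchanged for a round if there are too few samples, if an estimated covariance is singular, or if $\dim U>8R^2$.

**Theorem 3.** *GrowClassifier returns a safe test tree of depth $O(L^{90})$ whose missed set has expected $\gamma$-measure at most $\eta$. The numbers of nodes and samples are $\exp(O(L^{91}))$, and the training time is $\operatorname{poly}(k)\exp(O(L^{91}))$.*

The algorithm solves no optimization problem and needs neither the mean nor the covariance of $\gamma$. By Markov's inequality, running it with $\eta\delta$ in place of $\eta$ gives missed mass at most $\eta$ with confidence $1-\delta$.

### 3.2 Low-complexity systems

Following Misra et al. (2018), call (1) *low-complexity* with parameters $(\alpha_0,K_0)$ if some $K_0$ active sets are optimal with total probability at least $1-\alpha_0$.

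**Theorem 4.** *Let $\omega\sim\gamma$ in (1).*

*(a) Suppose the system is low-complexity with parameters $(\alpha_0,K_0)$. After solving $\lceil K_0/\eta\rceil$ sampled instances and running GrowClassifier, one obtains a policy that uses*

$$O\big(mk\log^{90}(K_0m/\eta)+nk\big)$$

*operations per instance. It never returns an infeasible or suboptimal point. It returns an exact optimum with probability at least $1-\alpha_0-2\eta$, over the training and the new instance.*

*(b) Conversely, suppose a test tree of depth $d$ outputs the optimal active set with probability at least $1-\alpha_0$. Then the system is low-complexity with parameters $(\alpha_0,(m+1)^d)$.*

In particular, suppose $K_0$ and $1/\eta$ are at most quasi-polynomial in $m$. Then finding the optimal active set costs only a polylogarithmic factor more than checking a single proposed one.

### 3.3 Other parameter distributions

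Since the dependence on $\eta$ is polylogarithmic, Theorem 3 extends beyond Gaussian queries. Suppose the queries follow a law $\rho$ with $\mathrm{KL}(\rho\|\gamma)\le\Delta$, and train the tree on $\gamma$. By the data processing inequality, the missed set has expected $\rho$-measure at most

$$\frac{\Delta+\log2}{\log(1/\eta)}.$$

Depth polynomial in $\log(Km)$ and $(\Delta+1)/\alpha$ therefore suffices for loss $\alpha$. The regions may be learned from $\rho$, since Theorem 3 does not require them to carry much Gaussian mass.

For example, let $\omega=\xi+Z$, where $Z$ is standard Gaussian and $\xi$ is an independent vector with any square-integrable law on an $r$-dimensional subspace. The Gaussian with the same mean and covariance gives $\Delta\le\frac r2\log(1+\|\operatorname{Cov}\xi\|)$.

Some restriction on the distribution is unavoidable.

**Theorem 5.** *For every large even $k$, there are $K\le2k^4$ regions in $\mathbb R^k$ with $m=3k$, and a distribution on their union, with the following property. Every test tree that outputs a region containing $\omega$ with probability at least $1/2$ has depth at least $ck^{1/3}/\log k$.*

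This concerns the geometric setting of Theorem 3. We do not claim that these regions arise from a single program (1) of size $O(k)$.

## 4 Proofs

We use the following published results.

**(F1)** Linear images of log-concave laws are log-concave. A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$, and deviates from its mean by more than $t\sigma$ with probability at most $Ce^{-ct}$ (Lovász and Vempala 2007). If it is nonnegative, then $\sigma$ is at most its mean (Karlin et al. 1961).

**(F2)** A log-concave density $\nu$ on $\mathbb R^k$ has Poincaré constant $C_P\le C\|\operatorname{Cov}\nu\|\log2k$ (Klartag 2023).

**(F3)** Let $\nu$ have a positive $C^1$ density and Poincaré constant $C_P$, and let $f\nu$ be a probability measure. For every $p\ge1$, the quadratic Wasserstein distance satisfies $W_2^2(f\nu,\nu)\le2C_P\,p^2\operatorname{Var}_\nu(f)^{1/p}$ (Liu 2020, Theorem 1.1).

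**(F4)** Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^k$, and let $\sigma(A)\ge Ce^{-ck^{1/3}}$. For a uniformly random subspace of dimension $k/2$, the uniform measure on its unit sphere gives $A$ mass at least $0.8\,\sigma(A)$, except with probability $Ce^{-ck^{1/3}}$ (Klartag and Regev 2011, Lemma 4.3).

### 4.1 Proof of Theorem 1

The statement is affine invariant, so let $\gamma$ be standard, with density $\varphi$. For $Y\sim\gamma$ and a polyhedron $\mathcal P$, define

$$\iota(\mathcal P)=k-\mathbb E\big[|Y|^2\mid Y\in\mathcal P\big].$$

This is the total convex influence of $\mathcal P$ divided by its mass. De et al. (2023), building on a bound of Nazarov (see Klivans et al. 2008), show that the total influence is $O(\log m)$. That gives only $\iota\le C\log m/\gamma(\mathcal P)$. We need a bound polylogarithmic in $1/\gamma(\mathcal P)$, in the spirit of the coding lemma of Paturi et al. (1997) for Boolean formulas.

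**Lemma 1.** *If $\mathcal P$ has at most $m$ inequalities and $\gamma(\mathcal P)\ge e^{-\ell}$, where $\ell\ge\max\{1,\log m\}$, then $\iota(\mathcal P)\le C\ell^2\log m$.*

*Proof.* Let $n_1,\dots,n_m$ be the outer unit normals. Directions orthogonal to all of them do not contribute to $\iota$, so assume $k\le m$. Let $\Pi_r(x)$ be the largest norm of the projection of $x$ onto a span of at most $r$ normals.

*Step 1: a sparse substitute for the centroid.* Let $Q$ be a polyhedron with normals among the $n_j$ and mass $\gamma(Q)=e^{-\lambda}>0$. Let $z$ and $\Gamma$ be the mean and covariance of $\gamma_Q$, and put $\psi=k-\operatorname{tr}\Gamma$. We claim that $\psi\ge0$, that $|z|^2\le2\lambda$, and that

$$
-z\cdot x\le(|z|+2\psi)\,\Pi_{4\lambda+2}(x)\qquad\text{for all }x. \tag{4}
$$

Let $\sigma_j$ be the integral of $\varphi$ over facet $j$, divided by $\gamma(Q)$. Let $d_j$ be the distance from $z$ to the hyperplane of that facet. The divergence theorem, applied to $\varphi$ and to $\varphi(y)(y-z)$, gives

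$$-z=\sum_j\sigma_jn_j,\qquad \psi=\sum_j\sigma_jd_j\ge0.$$

Gaussians maximize entropy for a given covariance. Hence, with $g_i$ the eigenvalues of $\Gamma$,

$$\lambda=\mathrm{KL}(\gamma_Q\|\gamma)\ge\tfrac12|z|^2+\tfrac12\sum_i(g_i-1-\log g_i).$$

So $|z|^2\le2\lambda$, and the span $W$ of the eigenvectors with $g_i\le1/4$ has dimension at most $4\lambda$. By (F1), applied to the slack of facet $j$, we have $n_j^\top\Gamma n_j\le d_j^2$. Therefore $|P_{W^\perp}n_j|\le2d_j$.

Apply the conic Carathéodory theorem to the vectors $(P_Wn_j,\ n_j\cdot x,\ d_j)$ with weights $\sigma_j$. It gives nonnegative weights $\sigma_j'$ with the same weighted sum, at most $4\lambda+2$ of them nonzero. The vector $v=\sum_j\sigma'_jn_j$ satisfies $v\cdot x=-z\cdot x$ and

$$|v|\le|P_Wz|+2\sum_j\sigma_j'd_j\le|z|+2\psi.$$

This proves (4).

*Step 2: a random restriction.* Write $Y=X+\delta Z$, where $X\sim N(0,(1-\delta^2)I)$ and $Z\sim N(0,I)$ are independent and $0<\delta<1$. In the rest of the proof, $\mathbb E$ and $\mathbb P$ are conditional on $Y\in\mathcal P$.

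Given $X$, the vector $Z$ has law $\gamma_Q$ with $Q=(\mathcal P-X)/\delta$. Let $\lambda,z,\psi$ be the quantities of Step 1 for this $Q$.

The vector $Z-\delta Y$ is centered, independent of $Y$, and has covariance $(1-\delta^2)I$. Thus $\mathbb E|Z|^2=k-\delta^2\iota$ and $\mathbb E[Y\cdot Z]=\delta(k-\iota)$, where $\iota=\iota(\mathcal P)$. It follows that

$$
\mathbb E\psi=\delta^2\iota+\mathbb E|z|^2,\qquad -\mathbb E[X\cdot z]=\delta(1-\delta^2)\,\iota. \tag{5}
$$

Also $\mathbb P(\lambda>\ell+t)\le e^{-\ell-t}/\gamma(\mathcal P)\le e^{-t}$, so $\mathbb E|z|^2\le2(\ell+1)$.

Put $A=C\sqrt{\ell\log m}\ge1$. Gaussian concentration and a union bound over at most $(m+1)^{22\ell}$ subspaces show that $\Pi_{20\ell+2}(X)>A$ has unconditional probability at most $e^{-5\ell}$. Hence the event

$$\mathcal B=\{\lambda>5\ell\}\cup\{\Pi_{20\ell+2}(X)>A\}$$

has $\mathbb P(\mathcal B)\le2e^{-4\ell}$. Since $\mathbb E|X|^4\le3k^2e^\ell\le3e^{3\ell}$, Hölder's inequality gives

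$$\mathbb E\big[|X||z|\mathbf 1_{\mathcal B}\big]\le C\sqrt\ell\,e^{3\ell/4}e^{-\ell}\le C.$$

Use (4) with $x=X$ outside $\mathcal B$, and then (5):

$$\delta(1-\delta^2)\,\iota\le A\,\mathbb E(|z|+2\psi)+C\le2A\delta^2\iota+CA\ell.$$

Taking $\delta=1/(8A)$ gives $\iota\le CA^2\ell$. ∎

**Finding one core.** Fix a region. Call a set a *box* if it has the form $\{y:s_j(y)\in I_j\ \forall j\}$ for intervals $I_j\subseteq[0,\infty)$. Up to a null set, a box is a polyhedron with at most $2m$ inequalities.

Let $\mathcal P$ be a box of mass at least $e^{-\ell}$, where $\ell\ge\log 2m$. Let $\mu$ be the mean of $\gamma_{\mathcal P}$, put $\mathcal P_r=\mu+r(\mathcal P-\mu)$, and let $\mu_r$ be the mean of $\gamma_{\mathcal P_r}$. Differentiating $\gamma(\mathcal P_r)=r^k\int_{\mathcal P}\varphi(\mu+r(y-\mu))\,dy$ gives

$$\frac{d}{dr}\log\gamma(\mathcal P_r)=\frac{\iota(\mathcal P_r)+\mu\cdot\mu_r}{r}.$$

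As long as $r\ge1/2$ and $\gamma(\mathcal P_r)\ge e^{-\ell-1}$, we have $|\mu|^2,|\mu_r|^2\le2(\ell+1)$. By Lemma 1 the derivative is then at most $C\ell^2\log m$. So for $\epsilon=c/(\ell^2\log m)$ we get $\gamma(\mathcal P_{1-\epsilon})\ge\frac34\gamma(\mathcal P)$.

On $\mathcal P_{1-\epsilon}$, every $s_j$ is at least $\epsilon s_j(\mu)>0$. By (F1) and a union bound, all the inequalities $s_j\le C(\log m)s_j(\mu)$ hold together with $\gamma_{\mathcal P}$-probability at least $3/4$. Therefore

$$
\{y\in\mathcal P:\ \epsilon\, s_j(\mu)\le s_j(y)\le C(\log m)\,s_j(\mu)\ \ \forall j\} \tag{6}
$$

is a $C\ell^2\log^2m$-core containing at least half the mass of $\mathcal P$. The rest of $\mathcal P$ splits into at most $2m$ boxes, according to the first inequality of (6) that fails.

**Iterating.** Put $t=\lceil\log_2(2/\eta)\rceil$, $N_*=K(2m)^{t+1}$ and $\ell=\log(2N_*/\eta)=O(L^2)$. Start with the $K$ regions as boxes. In each of $t$ stages, discard the boxes of mass below $e^{-\ell}$, remove the core (6) from every other box, and split what remains.

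At most $N_*$ boxes ever occur, so at most $N_*\le\exp(CL^2)$ cores are produced. The uncovered mass is at most $2^{-t}+N_*e^{-\ell}\le\eta$. Each core has ratio at most $C\ell^2\log^2m\le CL^6$. ∎

### 4.2 Proof of Theorem 2

We show that if both probes were uninformative, each region would contain an ellipsoid centered near $\mu_D+\mu_{D'}-\mathbb E_\nu\omega$. Disjointness would then force both cores to be thin in a common direction, and the probes would detect that.

We begin with a way to compare expectations.

**Lemma 2.** *Let $\tau$ take finitely many values, and suppose $\mathrm{KL}(\tau(\nu')\|\tau(\nu))\le h^2$. Let $\phi$ take values in $\mathbb R^d$ and have $L^2$ norm at most $B$ under both $\nu$ and $\nu'$.*

*(a) If $\phi$ is a function of $\tau$, then $|\mathbb E_{\nu'}\phi-\mathbb E_\nu\phi|\le2Bh$.*

*(b) Suppose $d\le B^2$ and $\tau$ determines the cell containing $\phi$ in a product grid. Suppose the cells meeting the ball of radius $B/h$ about the origin have side at most $h$. Then $|\mathbb E_{\nu'}f(\phi)-\mathbb E_\nu f(\phi)|\le6Bh$ for every 1-Lipschitz $f$.*

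*Proof.* Let $p,p'$ be the two laws of $\tau$. Then $\sum(\sqrt p-\sqrt{p'})^2\le h^2$. Part (a) follows from $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and Cauchy–Schwarz.

For (b), assume $f(0)=0$. Let $\hat\phi$ be the point nearest the origin in the closure of the cell containing $\phi$. Then $|\hat\phi|\le|\phi|$ and $|\phi-\hat\phi|\le|\phi|$. Consequently

$$|\phi-\hat\phi|\le h\sqrt d+h|\phi|^2/B,$$

which has mean at most $2Bh$ under either measure. Now apply (a) to $f(\hat\phi)$. ∎

Translate the coordinates so that $\mathbb E_\nu\omega=0$. Write $\mu,\Sigma,S,P$ for the objects belonging to $D$, and use primes for those of $D'$. Write $\nu'=\nu_{D'}$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

**Step 1: transport.** We have

$$
W_2(\nu,\nu_D)\le R,\qquad W_2(\nu,\nu')\le R. \tag{7}
$$

To see this, convolve the measures with a small Gaussian, which preserves log-concavity of $\nu$ and the bound $1/\theta$ on the density ratios. Apply (F2) and (F3) with $p=\log(1/\theta)$, and let the variance of the Gaussian tend to zero.

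Couple $\omega\sim\nu$ and $y\sim\nu_D$ with $\|\omega-y\|_2\le R$. Centering gives $\|\omega-(y-\mu)\|_2\le R$.

Let $d=\dim U$. By (3), $\|P\omega\|_2\ge\sqrt{d/2}$ and $\|P(y-\mu)\|_2\le\sqrt{d/8}$. Hence $d\le8R^2$, and the bound on the number of tests follows. The same coupling gives $\|\Sigma\|^{1/2}\le\sqrt2+R\le2R$. Together with (3) and the definition of $S$, this yields

$$
S^2\preceq32\,\Sigma,\qquad \Sigma\preceq16R^2S^2. \tag{8}
$$

The same statements hold for $D'$.

Define $F_0=0$, $F_j(z)=1-s_j(\mu+Sz)$, and $F=\max_{0\le j\le m}F_j$. The gradient of $F_j$ is $a_j$, and

$$|a_j|^2\le32\operatorname{Var}_{\nu_D}(s_j)\le8\Lambda^2.$$

So $F$ is convex, nonnegative and $G$-Lipschitz. If $F(z)\le1$, then $\mu+Sz$ lies in the region of $D$.

Put $w^*=\omega-S^{-1}(y-\mu)$. Then $\mathbb Ew^*=0$ and $F(\omega-w^*)=0$. Moreover,

$$w^*=[\omega-(y-\mu)]-(I-S)S^{-1}(y-\mu).$$

We have $|(I-S)z|\le|Pz|$ for every $z$, and $\|PS^{-1}(y-\mu)\|_2^2\le2d$ by (3). Hence $\|w^*\|_2\le5R$.

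**Step 2: the probe nearly removes all violations.** Put

$$w_t=\beta\sum_{r<t}(a_{J_r}-\mathbb E_\nu a_{J_r}),\qquad \bar w=\frac1T\sum_{t<T}w_t.$$

These are functions of the outcome, and they have mean zero under $\nu$. Pointwise, $|\bar w|\le800GR^2$.

By (3), $y_t=\mu+S(\omega-w_t+e_t)$ for a constant vector $e_t$ with $|e_t|\le\varepsilon$. Thus $J_t$ maximizes $F_j(\omega-w_t)$ up to an error $2G\varepsilon$, and

$$a_{J_t}\cdot(w^*-w_t)=F_{J_t}(\omega-w_t)-F_{J_t}(\omega-w^*)\ge F(\omega-w_t)-2G\varepsilon.$$

Since $w^*-w_t$ has mean zero, centering $a_{J_t}$ does not change the expectation of the left side. Therefore

$$\|w_{t+1}-w^*\|_2^2\le\|w_t-w^*\|_2^2-2\beta\big(\mathbb E_\nu F(\omega-w_t)-2G\varepsilon\big)+\beta^2G^2.$$

Summing over $t$ and using convexity gives

$$
\mathbb E_\nu F(\omega-\bar w)\le\frac{25R^2}{2\beta T}+2G\varepsilon+\frac{\beta G^2}2\le\frac1{16}. \tag{9}
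$$

**Step 3: consequences of being uninformative.** Suppose that both relative entropies in the theorem are less than $h^2$.

The measured value satisfies $|V-F(\omega-\bar w)|\le G\varepsilon$. Under $\nu$ we have $\|F(\omega)\|_2\le G\|w^*\|_2\le5GR$. By (7), the same norm is at most $6GR$ under $\nu'$. Hence $\|V\|_2\le M$ under both measures.

Apply Lemma 2(b) to $V$ and Lemma 2(a) to $\bar w$. With Jensen's inequality and (9),

$$
F(\mu')\le\mathbb E_{\nu'}F(\omega-\bar w)+G|\mathbb E_{\nu'}\bar w|\le\frac1{16}+2G\varepsilon+6Mh+2Mh<\frac12 .
$$

So the region of $D$ contains the ellipsoid

$$\{\mu+S\mu'+Sz:\ |z|\le1/(2G)\}.$$

By symmetry, the region of $D'$ contains $\{\mu'+S'\mu+S'z:|z|\le1/(2G)\}$.

Next, $\|P\omega\|_2\le\sqrt{2d}\le4R$ under $\nu$, and by (7) this norm is at most $5R$ under $\nu'$. Lemma 2(b) gives

$$
|\mathbb E_{\nu'}f(P\omega)-\mathbb E_\nu f(P\omega)|\le30Rh\qquad\text{for all 1-Lipschitz }f. \tag{10}
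$$

In particular $|P\mu'|\le30Rh$. By symmetry, $|P'\mu|\le30Rh$.

**Step 4: contradiction.** The centers of the two ellipsoids differ by $(I-S)\mu'-(I-S')\mu$, which has norm at most $60Rh$. The two regions have disjoint nonempty interiors, so a hyperplane with unit normal $u$ separates them. It also separates the ellipsoids. Hence

$$|Su|+|S'u|\le\kappa,\qquad\text{where }\kappa=120GRh.$$

Let $v=Pu$. Since $S$ is the identity on $U^\perp$, we have $|u-v|\le\kappa$. We apply (10) to $f(z)=|v\cdot z-v\cdot\mu'|$.

Under $\nu$, the variable $v\cdot\omega$ has density at most $\sqrt2/|v|$ by (F1). Therefore

$$\mathbb E_\nu f(P\omega)\ge\frac{|v|}{4\sqrt2}\ge\frac{1-\kappa}6.$$

Under $\nu'$, by (8),

$$\mathbb E_{\nu'}f(P\omega)\le|\Sigma'^{1/2}v|\le4R|S'u|+2R|u-v|\le6R\kappa.$$

Thus $(1-\kappa)/6\le6R\kappa+30Rh$. With $h=10^{-5}G^{-2}R^{-2}$, the left side exceeds $0.16$ and the right side is below $0.01$. This is a contradiction. ∎

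### 4.3 Proof of Theorem 3

Every output follows a successful membership test, so the tree is safe.

**Depth.** Since $k\le Km$, we have

$$\Lambda=O(L^{12}),\qquad \log(1/\theta)=O(L^2),\qquad R=O(L^{5/2}).$$

A round has $O(L^{29})$ tests, and $h^{-2}=O(L^{58})$. There are $O(L^{61})$ rounds. So the depth is at most some fixed $d_*=O(L^{90})$, and the tree has at most $N_1=(m+1)^{d_*}$ leaves.

**The sampled cores.** Let $\mathcal E=\bigcup_iD_i$. If a core from Theorem 1 contains $\omega_i$, it is contained in $B_i$. A core of mass $p$ contributes at most $p(1-p)^N\le1/N$ to the expected mass of the cores that receive no sample. Hence the expected mass of $\bigcup_a\mathcal C_a\setminus\mathcal E$ is at most $\eta'+N_0/N\le2\eta'$.

Fix the sets $D_i$ from now on. It suffices to show that the missed part of $\mathcal E$ has expected mass at most $3\eta'$.

**Live nodes.** For a node $v$, let $\nu_v$ be $\gamma$ conditioned on reaching $v$. This measure is log-concave. Call a node at which a round starts *live* if it is reached with probability at least $\eta'/N_1$ and $\nu_v(\mathcal E)\ge\eta'$.

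The first nodes along each path that are not live correspond to at most $N_1$ disjoint sets of parameters. So the part of $\mathcal E$ that ever reaches such a node has mass at most $2\eta'$.

At a live node, call $D_i$ *heavy* if $\nu_v(D_i)\ge\theta$. Since $N\theta=\eta'/2$, the heavy cores carry at least half of $\nu_v(\mathcal E)$.

**Estimation.** Split the second batch into $T+2$ parts. At a live node, a sample reaches $v$ and falls in a given heavy core $D$ with probability at least $\theta\eta'/N_1$.

- The first part gives $o$ and the coordinates, by whitening with the sample covariance. By (F1), the standardized one-dimensional marginals of $\nu_v$ have bounded fourth moments.
- The second part gives the sample mean $\hat\mu$ and sample covariance $\hat\Sigma$ on $D$. Suppose the first two conditions of (3) hold. Since $(\nu_v)_D\le\nu_v/\theta$, (F1) gives $\Sigma_D\succeq c\theta^2I$, and the fourth moment of $|\omega-o|$ on $D$ is at most $Ck^2/\theta$.
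- The part with index $t+3$ gives the sample mean $\hat z_t$ of $\omega-\beta\sum_{r<t}a_{J_r}$, and we set $b_t=\hat\mu-S\hat z_t$. This random vector has total variance at most $4k+2(\beta TG)^2$. By (8), $S^{-1}y$ has total variance at most $16R^2k$ on $D$.

Apply Chebyshev's inequality to each estimate in turn, with a union bound over the cores and the parts. For batches of size $N_1\operatorname{poly}(k,N,T,1/\theta)$, the following event has probability at least $1/2$: the first batch selects a core, and the second batch would give an accurate probe for every heavy core. All these probes use the same coordinates. This batch size gives the stated sample and time bounds.

**Progress in one round.** Draw a query $\omega\sim\gamma_{\mathcal E}$ independently of the training, and let $D_i$ be its core. For a node $v$ on its path, put

$$\Phi(v)=\log\frac1{\nu_v(D_i)}\ge0.$$

Consider a round leading from a live node $v$ to a node $v'$, and let $\tau$ be its full list of test results. By Bayes' rule, given $i$ and the attached tests,

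$$
\mathbb E[\Phi(v)-\Phi(v')]=\mathrm{KL}\big(\tau((\nu_v)_{D_i})\,\|\,\tau(\nu_v)\big). \tag{11}
$$

This is nonnegative, and at least the corresponding relative entropy for the probe alone.

Condition on the estimation event above and on the second batch. The index $i$ of the query and the index $i'$ of the selected core are then independent and identically distributed. Both cores are heavy with probability at least $1/4$.

If they belong to the same region, the round outputs that region. If they are heavy and belong to different regions, Theorem 2 shows that (11) is at least $h^2$ for one of the two orders $(i,i')$ and $(i',i)$. The two orders are equally likely. Hence, given that the query reaches $v$,

$$
\mathbb E\Big[h^{-2}\big(\Phi(v)-\Phi(v')\big)+\mathbf 1\{\text{a region is output}\}\Big]\ge\frac12\cdot\frac14\cdot\frac12=\frac1{16}. \tag{12}
$$

**Termination.** Given that the query reaches a live node $v$,

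$$\mathbb E\Phi(v)\le\log N+\log\frac1{\nu_v(\mathcal E)}\le\log(N/\eta').$$

Sum (12) until the query reaches a leaf or a node that is not live. The expected number of rounds taken is at most $16(1+h^{-2}\log(N/\eta'))\le n_0$. By Markov's inequality, the query passes through $2n_0$ further live rounds with probability at most $1/2$.

This holds from every live node, because later rounds use fresh samples. So the query passes through all the rounds at live nodes without an output with probability at most $\eta'$. The missed part of $\mathcal E$ therefore has expected mass at most $3\eta'$. ∎

### 4.4 Proof of Theorem 4

(a) Take the regions of the active sets observed in $\lceil K_0/\eta\rceil$ samples. By the estimate used above for the sampled cores, the expected total mass of the unobserved sets among the $K_0$ relevant ones is at most $\eta$. Apply Theorem 3 to the observed regions. The total failure probability is at most $\alpha_0+2\eta$.

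Each test costs $O(mk)$. At a successful leaf the KKT conditions have been verified, and evaluating the stored affine solution costs $O(nk)$.

(b) The tree has at most $(m+1)^d$ leaves, and the active sets they output have total mass at least $1-\alpha_0$. ∎

### 4.5 Proof of Theorem 5

Let $n=k^3$, and let $E_1,\dots,E_n$ be independent uniformly random subspaces of dimension $k/2$. Let $\sigma_i$ be the uniform measure on the unit sphere of $E_i$. The query distribution is $\frac1n\sum_i\sigma_i$.

For each $i$, each coordinate $j$ and each sign, define a region by

$$|\omega_l|\le\pm\omega_j\ \ (l\ne j),\qquad k^{-1/2}\le\pm\omega_j\le1,\qquad |e\cdot\omega|\le\delta,$$

where $e$ ranges over an orthonormal basis of $E_i^\perp$. This uses $3k$ inequalities.

Almost surely, any two of the subspaces meet only at the origin. By compactness, regions with different $i$ are then disjoint for small $\delta$. Regions with the same $i$ have disjoint interiors, and these interiors cover $\sigma_i$-almost every point. Discard the regions with empty interior.

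Let $\epsilon_0=\exp(-c_1k^{1/3})$, with $c_1$ smaller than the constant $c$ in (F4). We claim that the subspaces can be chosen with the following property:

> For every intersection $Q$ of at most $k^{4/3}$ open or closed halfspaces with $\sigma(Q)\ge\epsilon_0$, at least $0.9n$ indices satisfy $\sigma_i(Q)\ge0.7\,\sigma(Q)$.

Put $\xi=\epsilon_0/k^2$. We may assume that each halfspace has a unit normal and an offset in $[-1,1]$. Round the normal to a $\xi$-net of the sphere, and lower the offset by between $2\xi$ and $3\xi$ to a multiple of $\xi$.

On the sphere, the resulting set $Q'$ lies inside $Q$. Each halfspace loses mass at most $C\xi\sqrt k$, so $\sigma(Q')\ge0.9\,\sigma(Q)$ for large $k$. There are only $\exp(O(k^{8/3}))$ possible sets $Q'$.

For each such $Q'$, (F4) shows that the independent events $\sigma_i(Q')\ge0.8\,\sigma(Q')$ have probability at least $0.95$. By Hoeffding's inequality, at least $0.9n$ of them occur, except with probability $e^{-ck^3}$. A union bound proves the claim.

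Now take a tree of depth less than $ck^{1/3}/\log k$, with $c$ small. It has at most $0.01/\epsilon_0$ leaves, each reached by an intersection of at most $k^{4/3}$ halfspaces. The leaves of $\sigma$-mass at least $\epsilon_0$ therefore have total $\sigma$-mass at least $0.99$.

The output at a leaf can be correct for at most one index $i$. So the error probability is at least

$$0.99\cdot0.7\cdot(0.9-1/n)>1/2. \qquad ∎$$

## 5 Application to optimal power flow

The DC optimal power flow problem of Misra et al. (2018) has the form (1) with $H=0$. The parameter is the vector of load deviations, and $m$ is twice the number of generators plus twice the number of lines. Quadratic generation costs and uncertain linear costs also fit (1).

Under their normal load model and the nondegeneracy assumption of Section 2, Theorem 3 applies directly to the collection returned by their *DiscoverMass* algorithm. If that collection has mass $1-\alpha$, the classifier returns an exact optimal dispatch with probability at least $1-\alpha-\eta$. Otherwise it reports failure, and a full solver can be called. The loads may be arbitrarily correlated, and their number affects only the cost of a single test.

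They also consider loads that are uniform on a box. That distribution has relative entropy of order $k$ with respect to the nearest Gaussian, so Section 3.3 gives no dimension-free bound for it.

## 6 Conclusion

Under Gaussian parameters, a small number of relevant active sets is enough to guarantee a fast classifier with verified answers, in any dimension. The classifier can be learned from samples, and it replaces $K$ candidate checks by polylogarithmically many tests of the same cost.

Three questions remain open. The first is whether the storage can be made polynomial. The second is how far the exponent can be lowered. The third is whether Theorem 3 holds for all log-concave distributions. Theorem 2 already does, so an extension needs only a substitute for Theorem 1.
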